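# Minimax Constraint Tree Exploration with Unreliable Language Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns requirements from language feedback relies on two fallible components: a detector that reports contradictions and an extractor that names violated constraints. Li, Jiang and Li (2026) proved coverage guarantees for detectors that never raise a false alarm. To avoid dependence on the number $H$ of candidate constraints, they also require that every extracted name is true and that every incorrect candidate excludes all optimal actions. We allow false alarms, false names and harmless incorrect candidates, and determine the minimax number of rounds up to universal constants. Without false alarms it is
$$\Theta\Big(\tfrac1\gamma\min\big\{H+\log\tfrac1\delta,\ \tfrac1p\big(K+\log\tfrac1\delta\big)\big\}\Big),$$
where $K$ is the number of latent constraints, $\gamma$ the detection probability, $p$ the probability of a correct name, and $\delta$ the failure probability. We also give the tight rate when false alarms are up to half as frequent as true ones. One anytime algorithm attains these rates without knowing $K$, $p$ or $\delta$. Our identification assumption retains one structural consequence. Without it, the best bound independent of $H$ becomes $\Theta(K/(p\gamma\delta))$.

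## 1 Introduction

A traveler turns down a hotel with the words "too far from the station". A parser may turn this into the intended distance limit, into a preference the traveler does not care about, or into a requirement that rules out every acceptable hotel. It may also report a complaint where none was made. The agent does not know which of these has happened.

Li, Jiang and Li (2026) model such interactions as a search for $K$ latent constraints among $H$ candidates. Their algorithm TRACE tests each candidate many times and then commits to it permanently. Their Theorem 2 uses a contradiction detector alone, and their Theorem 3 adds an extractor. Both theorems exclude false alarms. The second also excludes false names and *zero-gap distractors*, which are incorrect candidates compatible with an optimal action. An attribute to which the user is indifferent already creates such distractors. They prove no lower bound. This leaves the following question:

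> *How many rounds are necessary and sufficient when both the detector and the extractor can be wrong?*

We answer it with BACKTRACE, an algorithm whose commitments are revocable. It uses short tests and repairs its errors by the backtracking walk of Feige et al. (1994). It requests names only at maximal feasible constraint sets, each of which either solves the problem or can be refuted.

The table compares the bounds, in units of $1/\gamma$. Here $L=\log(1/\delta)$, and $r$ is the ratio of false-alarm probability to detection probability. Every entry of the last column is tight in the range of Theorem 3 below.

| False alarms | Names | Li et al. (2026) | This paper |
|---|---|---|---|
| no | no | $H\log\frac K\delta\,\log\frac H\delta$ | $H+L$ |
| no | yes | $\frac{K+L}{p}\log\frac{K}{p\delta}$, with no false names or distractors | $\min\{H+L,\frac{K+L}{p}\}$, with both allowed |
| yes | no | not covered | $H+L+H\frac{\log(K/\delta)}{\log(1/r)}$ |
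| yes | yes | not covered | $H\log\big(1+\frac{K}{1+pH}\big)$ for fixed $r,\delta$ |

The paper has three contributions. *First,* we prove one coverage theorem that improves both earlier theorems, in rate and in assumptions (Theorem 2). *Second,* we prove a matching lower bound, jointly in all parameters, against learners that see the raw feedback (Theorem 3). *Third,* we show that dropping the remaining structural condition changes the optimal $H$-free dependence on confidence from $\log(1/\delta)$ to $1/\delta$ (Theorem 5).

## 2 Problem Formulation and Constraint Tree

The interaction model is that of Li et al. (2026). The reliability assumptions are weaker.

### 2.1 Pure exploration over latent constraints

**Actions and constraints.** There is a finite action set $\mathcal X$ with an unknown utility $U:\mathcal X\to[0,1]$. Each member $c$ of a known class $\mathcal H=\{c_1,\dots,c_H\}$ defines a set $\mathrm{Region}(c)\subseteq\mathcal X$. For $C\subseteq\mathcal H$, put $\mathrm{Region}(C)=\bigcap_{c\in C}\mathrm{Region}(c)$, with $\mathrm{Region}(\emptyset)=\mathcal X$. Call $C$ *feasible* if its region is nonempty. The *true* constraints form an unknown set $C^*\subseteq\mathcal H$ of size at most $K$, where $K\ge1$. Every maximizer of $U$ lies in $\mathrm{Region}(C^*)$.

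**Rounds.** Each feasible $C$ has a generator $Q_C$ supported on its region. A *round on $C$* draws $x\sim Q_C$ and a message $f\sim P_x$, independently of the past. The round raises an *alarm* if the detector returns $\mathrm{Viol}(f;C)=1$. The extractor returns a *name* $\mathrm{Extract}(f)\in\mathcal H$, or nothing.

**Coverage.** An output $\hat C$ *covers* if it is feasible and $\mathrm{Region}(\hat C)\subseteq\mathrm{Region}(C^*)$. If this happens with probability at least $1-\delta$, a sample from $Q_{\hat C}$ has expected simple regret at most $\mathrm{Spread}(C^*)+\delta$. Here $\mathrm{Spread}(C^*)$ is the maximum minus the minimum of $U$ on $\mathrm{Region}(C^*)$.

### 2.2 Nodes, leaves and oracle access

**Viable and spurious nodes.** The nodes of the constraint tree are the feasible sets. A node is *viable* if its region contains a maximizer of $U$, and *spurious* otherwise. A *leaf* is an inclusion-maximal feasible set. For a node $S$, let $M(S)\supseteq S$ be the leaf obtained by going through $c_1,\dots,c_H$ and adding each constraint that preserves feasibility. We use three facts.

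- **(F1)** Every subset of a viable node is viable.
- **(F2)** If $S$ is viable and $c\in C^*$, then $S\cup\{c\}$ is viable, because every maximizer satisfies $c$.
- **(F3)** Every viable leaf contains $C^*$, by (F2) and maximality.

**Assumption 1 (Noisy falsification).** There are known numbers $0\le q_0<q_1\le1$ such that a round raises an alarm with probability at most $q_0$ on every viable node, and at least $q_1$ on every spurious node.

**Assumption 2 (Noisy identification).** For some $p\in[0,1]$, a round on any spurious leaf $M$ satisfies
$$\Pr\big[\mathrm{Extract}(f)\in C^*\setminus M\ \big|\ \mathrm{Viol}(f;M)=1\big]\ge p. \tag{1}$$

Nothing else is required of the extractor, so most names may be false. The value $p=0$ makes the assumption vacuous and gives the falsification setting.

**Assumption 3 (Weak identification).** Inequality (1) holds for every leaf $M$ with $C^*\not\subseteq M$.

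For $p>0$, Assumption 2 amounts to Assumption 3 together with the condition that every leaf containing $C^*$ is viable. This condition permits any number of zero-gap distractors. It holds, for example, for every class $\mathcal H$ when $\mathrm{Spread}(C^*)=0$. Appendix B.1 shows that the hypotheses of each earlier theorem imply Assumptions 1 and 2.

## 3 Backtracking Algorithm for Constraint Exploration

Define
$$\gamma=\frac{(q_1-q_0)^2}{q_1},\qquad r=\min\Big\{\frac{q_0}{q_1},\frac12\Big\},\qquad m=\Big\lceil\frac{40}{\gamma}\Big\rceil .$$
The procedure $\mathrm{Test}(C)$ runs $m$ rounds on $C$. It *fails* if there are at least $m(q_0+q_1)/2$ alarms, and *passes* otherwise.

**Algorithm 1 (BACKTRACE).** Keep a stack of nodes $S_0\subseteq\dots\subseteq S_d$, starting with $d=0$ and $S_0=\emptyset$. Repeat the following iteration.

1. **Recheck.** If $d\ge1$ and $\mathrm{Test}(S_d)$ fails, delete $S_d$, decrease $d$ by one, and end the iteration.
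2. **Propose.** Put $S=S_d$ and increase $d$ by one. Choose a set $P$ as follows.
   - If $d=2j-1$ is odd, let $P=\{c_j\}$, with the index read cyclically modulo $H$.
   - If $d$ is even, toss a fair coin. On heads, let $P=M(S)$. On tails, run $m$ rounds on $M(S)$ and let $P$ consist of the name from the first round with an alarm. If there is no alarm, or that round has no name, let $P=\emptyset$.
3. **Push.** If $S\cup P$ is feasible and $\mathrm{Test}(S\cup P)$ passes, set $S_d=S\cup P$. Otherwise set $S_d=S$.

When stopped, report the middle entry $S_{\lfloor d/2\rfloor}$ of the stack left by the last completed iteration.

**Revocable commitment.** A rejected proposal still adds an entry to the stack. Viable entries therefore tend to be buried too deeply for false alarms to remove them. A spurious entry makes every entry above it spurious, so rechecks tend to uncover and remove it.

**Two sources of proposals.** Odd levels sweep through $\mathcal H$. At an even level, either $M(S)$ is viable and committing it finishes the search, or it is spurious and can supply a true name.

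**Cost.** An iteration uses at most $3m$ rounds and $H+1$ feasibility checks. As in TRACE, feasibility checks consume no feedback. The only numerical inputs are $q_0$ and $q_1$.

## 4 Theoretical Analysis

This section states the results. Appendix B contains the proofs.

### 4.1 The complexity measure

Fix $\delta\in(0,1)$ and put $L=\log(1/\delta)$. For integers $t\ge0$, define
$$\ell_t=\max\Big\{0,\ Kr^t+\log\frac{Kr^t}{\delta}\Big\},\qquad N=L+\min_{t\ge0}\Big\{Ht+\frac{\ell_t}{p}\Big\}. \tag{2}$$
The conventions are $0^0=1$, $\log0=-\infty$, $0/0=0$, and $\ell/0=\infty$ for $\ell>0$. Since $\ell_t=0$ for large $t$, the value $N$ is finite.

The formula describes a division of labor. Making $t$ sweeps costs $Ht$ tests, and false alarms hide about $Kr^t$ true constraints from all of them. The term $\ell_t/p$ pays for finding those constraints through names.

### 4.2 Upper and lower bounds

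**Lemma 1 (Short tests).** Under Assumption 1, a spurious node passes Test with probability at most $1/16$. A viable node fails with probability at most $r/8\le1/16$.

**Theorem 2 (Coverage with two unreliable oracles).** Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$. For every $T\ge12000\,N/\gamma$, the set reported by BACKTRACE after $T$ rounds is viable and contains $C^*$. In particular, it covers.

The proof follows the stack entries that are never deleted. They form a path of viable nodes whose transition probabilities are within constant factors of those of a single push. This avoids a union bound over tests. Taking $t=0$ in (2) gives the bound $O((K+L)/(p\gamma))$ for every $H$ and every $q_0<q_1$.

**Theorem 3 (Minimax lower bound).** Let $H\ge32K$, $\delta\le1/64$, $p\in[0,1]$ and $2q_0\le q_1\le1/2$. There is a family of instances satisfying Assumptions 1 and 2 with the following property. Any learner that uses at most $T$ rounds, and on each instance outputs an action in $\mathrm{Region}(C^*)$ with probability at least $1-\delta$, has
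$$T\ge\frac{N}{2000\,\gamma}.$$
This holds even though all names are true and the learner may play arbitrary actions and read the raw messages.

**Corollary 4 (Explicit rates).** In the range of Theorem 3, the minimax budget is $\Theta(N/\gamma)$, where:

1. if $q_0=0$, then $N\asymp\min\{H+L,\ (K+L)/p\}$;
2. if $p=0$, then $N\asymp H+L+H\log(K/\delta)/\log(1/r)$;
3. for fixed $r>0$ and $\delta$, $N\asymp H\log\big(1+K/(1+pH)\big)$.

The constants in the first two items are universal. Those in the third depend on $r$ and $\delta$.

With false alarms, combining sweeps and names can be much cheaper than using either alone. Fix $r>0$ and $\delta$, and take $K=H/32$ and $p=1/\log H$. The sweep-only cost and the naming cost $K/p$ both have order $H\log H$, whereas $N\asymp H\log\log H$.

### 4.3 Weak identification

Under Assumption 3, a leaf may satisfy every true constraint and still be refuted because it is suboptimal. The extractor can then supply false names that look like true ones.

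**Theorem 5 (The price of weak identification).** Let $p>0$.

1. Under Assumptions 1 and 3, BACKTRACE with a modified output rule covers with probability at least $1-\delta$ in $O(K/(p\gamma\delta))$ rounds, for every $H$.
2. For $\delta\le1/32$, there are a finite class $\mathcal H$ and instances satisfying Assumptions 1 and 3, with no false alarms, on which every learner needs more than $K/(128\,pq_1\delta)$ rounds for this guarantee.

The two parts match when $q_0\le q_1/2$. The class in part 2 is doubly exponential in the budget, so the lower bound concerns guarantees that are independent of $H$.

**Scope.** The results are theoretical, and the constants are not optimized. The upper bounds hold for all $q_0<q_1$, but we do not prove optimality when $q_0>q_1/2$. Like TRACE, the algorithm needs bounds on the detector's reliability.

## Appendix A. Related Work

**Learning from language feedback.** The closest work is Li et al. (2026). The model, the coverage objective, and the principle of testing a name before trusting it are theirs. They observe that false names rarely cause harmful commitments, but they prove no $H$-free coverage bound in that case. We know of no later improvement of their bounds. Misra et al. (2024) and Xu et al. (2026) prove regret bounds in different feedback models.

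**Queries and explanations.** Presenting a complete candidate in order to obtain a reason for its failure is the idea behind equivalence queries (Angluin, 1988) and the trial-and-error model (Bei et al., 2013). Our use of leaves follows it. Bessiere et al. (2014) solve unknown constraint networks with partial queries, and Tsouros et al. (2020) allow unanswered queries. Emamjomeh-Zadeh and Kempe (2017) treat corrections that are right with probability above $1/2$. Dasgupta and Sabato (2020) obtain mistake bounds independent of the number of features from a teacher who sometimes errs.

**Computing with noise.** Backtracking with a drift argument is due to Feige et al. (1994), and a related rewinding idea appears in Schulman (1992). Feige et al. also prove the rate $n\log(k/\delta)$ for noisy threshold functions, later sharpened by Wang et al. (2024). At constant noise, Corollary 4(2) has the same form. Our lower bound borrows their device of revealing an item exactly once it has been examined often enough, and extends it to tests of sets and to named constraints. Lemma 7 uses the standard last-exit decomposition for transient Markov chains. The output rule in Theorem 5 is the usual random-iterate conversion from online learning.

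## Appendix B. Complete Theoretical Analysis

### B.1 Relation to the earlier assumptions

For a node $C$, let $\Delta(C)=\max_{\mathcal X}U-\max_{\mathrm{Region}(C)}U$. Theorem 2 of Li et al. (2026) assumes that:

- viable nodes never raise alarms;
- a spurious node $C$ raises an alarm with probability at least $c_{\rm fal}\Delta(C)^\beta$, where $\beta>0$ and, without loss of generality, $c_{\rm fal}\le1$;
- every feasible one-element extension of a viable node has gap $0$ or gap greater than $\varepsilon$.

Insert the elements of a spurious node $C$ one at a time. The first spurious prefix has gap greater than $\varepsilon$, and adding constraints cannot reduce the gap. Hence $\Delta(C)>\varepsilon$, and Assumption 1 holds with $q_0=0$ and $q_1=\gamma=c_{\rm fal}\varepsilon^\beta$.

Their Theorem 3 further assumes that:

- given an alarm, a name is returned with probability at least $p_{\rm ext}$;
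- every name is a true constraint violated by the sampled action;
- $\Delta(\{c\})>\varepsilon$ for every $c\notin C^*$ with nonempty region.

A constraint violated by the sampled action cannot belong to the tested node. The first two conditions therefore give Assumption 2 with $p=p_{\rm ext}$. We do not use the third.

### B.2 Basic lemmas

**Proof of Lemma 1.** Put $\bar q=(q_0+q_1)/2$ and $\tau=m\bar q$. Since $\gamma\le q_1$, we have $\tau\ge20$.

On a spurious node, the number of alarms stochastically dominates $\mathrm{Bin}(m,q_1)$. By the Chernoff lower-tail bound, the node passes with probability at most
$$\exp\Big(-\frac{m(q_1-\bar q)^2}{2q_1}\Big)=e^{-m\gamma/8}\le e^{-5}.$$

Now take a viable node. If $q_0=0$, it never fails. Otherwise the Chernoff upper-tail bound shows that it fails with probability at most
$$e^{-mq_0}\Big(\frac{eq_0}{\bar q}\Big)^{\tau}=\exp\Big(-m\int_{q_0}^{\bar q}\frac{\bar q-u}{u}\,du\Big).$$
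The integral is at least $(\bar q-q_0)^2/(2q_1)=\gamma/8$. The bound is thus at most $e^{-5}<1/128$, which suffices when $r\ge1/16$. When $r<1/16$, we have $eq_0/\bar q\le2er<1/2$, so the bound is at most $2er\cdot2^{-19}\le r/8$. ∎

After $i$ iterations, let $d_i$ be the top level of the stack and $g_i$ the highest viable level. By (F1), the viable levels are exactly $0,\dots,g_i$. Put $Z_i=2g_i-d_i$. Then $Z_0=0$ and $Z_i\le g_i\le d_i$.

**Lemma 6 (Drift).** Under Assumption 1:

(a) for all integers $I,D\ge0$, $\ \Pr[\exists\, i\ge I: Z_i\le2D]\le2^{2D-I/2}$;

(b) given the past, a viable entry that has just been pushed is never deleted with probability at least $1/2$.

*Proof.* Suppose the top entry is viable. Then $Z$ rises by one if a viable entry is pushed. It falls by one if the recheck fails or a spurious entry is pushed. By Lemma 1, a fall has probability at most $1/8$.

Suppose the top entry is spurious. Then $Z$ rises by one if the recheck fails. Otherwise another spurious entry is pushed and $Z$ falls by one. This has probability at most $1/16$.

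In both cases, writing $\mathcal F_i$ for the history,
$$\mathbb E[2^{-Z_{i+1}}\mid\mathcal F_i]\le\Big(\frac78\cdot\frac12+\frac18\cdot2\Big)2^{-Z_i}=\frac{11}{16}\,2^{-Z_i}.$$
The maximal inequality for nonnegative supermartingales gives
$$\Pr[\exists\, i\ge I:Z_i\le z\mid\mathcal F_I]\le2^{z-Z_I}. \tag{3}$$
Taking expectations with $z=2D$ and using $11/16\le2^{-1/2}$ proves (a).

For (b), we have $Z=d$ just after a viable entry is pushed at level $d$, and $Z=d-1$ just after that entry is deleted. Apply (3) with $z=d-1$. ∎

By (a), $Z_i\to\infty$ almost surely. Each level $d$ therefore has a final content $\bar S_d$, which is viable. We call $\emptyset=\bar S_0\subseteq\bar S_1\subseteq\cdots$ the *limit path*. Let $\pi_d(S,\cdot)$ be the law of the set written at level $d$ by steps 2 and 3 when the entry below is $S$.

**Lemma 7 (Law of the limit path).** Under Assumption 1, for every $d\ge1$ and every viable $S'$, almost surely
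$$\tfrac12\,\pi_d(\bar S_{d-1},S')\ \le\ \Pr[\bar S_d=S'\mid\bar S_0,\dots,\bar S_{d-1}]\ \le\ 3\,\pi_d(\bar S_{d-1},S').$$

*Proof.* While an entry is on the stack, the iterations do not read the entries below it. So the probability that a new entry $S'$ at level $d$ is never deleted is a number $h_d(S')$ that does not depend on the earlier history.

Fix a value $\sigma$ of $(\bar S_0,\dots,\bar S_{d-1})$ that has positive probability, and let $S$ be its last entry. Up to a null set, the event $(\bar S_0,\dots,\bar S_d)=(\sigma,S')$ is the disjoint union over $i$ of the following events: iteration $i$ enters step 2 with stack $\sigma$, it writes $S'$, and this entry is never deleted. Hence
$$\Pr[(\bar S_0,\dots,\bar S_d)=(\sigma,S')]=w(\sigma)\,\pi_d(S,S')\,h_d(S'),$$
where $w(\sigma)$ is the expected number of iterations that enter step 2 with stack $\sigma$. The conditional probability in the lemma therefore equals
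$$\frac{\pi_d(S,S')\,h_d(S')}{\sum_{S''}\pi_d(S,S'')\,h_d(S'')}.$$
By Lemma 6(b), $h_d\in[1/2,1]$ on viable sets. By Lemma 1, $\pi_d(S,\cdot)$ gives viable sets mass at least $15/16$. The denominator thus lies in $[15/32,1]$, and both inequalities follow. ∎

### B.3 Upper bound: proof of Theorem 2

Let $k_d=|C^*\setminus\bar S_d|$, which is nonincreasing in $d$. In the next two paragraphs we condition on $\bar S_0,\dots,\bar S_{d-1}$ and write $S=\bar S_{d-1}$.

**Odd levels.** Suppose level $d$ proposes some $c\in C^*\setminus S$. By (F2), the node $S\cup\{c\}$ is viable, so $\pi_d(S,S)\le r/8$. Lemma 7 gives
$$\Pr[c\notin\bar S_d]\le 3r/8\le r/2. \tag{4}$$

**Even levels.** Suppose $k_{d-1}\ge1$. If $M(S)$ is viable, it contains $C^*$ by (F3), and it is written with probability at least $\frac12\cdot\frac{15}{16}$.

If $M(S)$ is spurious, the $m$ rounds run on tails contain an alarm with probability at least $1-e^{-mq_1}\ge1-e^{-40}$. The message at the first alarm has the one-round law conditioned on an alarm. By (1), it names an element of $C^*\setminus S$ with probability at least $p$. That extension is viable, and it passes with probability at least $15/16$.

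In either case, $\pi_d(S,\cdot)$ gives mass at least $2p/5$ to viable sets that contain a new true constraint. By Lemma 7,
$$\Pr[k_d<k_{d-1}]\ge p/5. \tag{5}$$

**Combining the two.** Let $t$ attain the minimum in (2). Put $\mu=Kr^t$ and $\Psi_d=2^{k_d}-1$.

The first $2Ht$ levels propose each candidate $t$ times at odd levels. For $B\subseteq C^*$, applying (4) successively at the $t|B|$ odd levels that propose a member of $B$ gives
$$\Pr[B\cap\bar S_{2Ht}=\emptyset]\le(r/2)^{t|B|}.$$
The variable $\Psi_d$ counts the nonempty subsets of $C^*$ that are disjoint from $\bar S_d$. Therefore
$$\mathbb E\Psi_{2Ht}\le\big(1+(r/2)^t\big)^K-1\le\tfrac12\mu e^{\mu}.$$
For $t\ge1$, the last step holds because the middle expression is at most $e^{\mu/2}-1$. For $t=0$, it is the inequality $2^K-1\le\frac12Ke^K$.

A drop in $k_d$ at least halves $\Psi_d$. By (5), each further even level multiplies $\mathbb E\Psi$ by at most $1-p/10$, and odd levels cannot increase it. Set $D=2Ht+2\lceil10\ell_t/p\rceil$. Then
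$$\Pr[C^*\not\subseteq\bar S_D]\le\mathbb E\Psi_D\le\tfrac12\mu e^{\mu}e^{-\ell_t}\le\delta/2.$$

**From levels to rounds.** Put $I=4D+2\lceil\log_2(2/\delta)\rceil$. By Lemma 6(a), with probability at least $1-\delta/2$ we have $Z_i>2D$ for all $i\ge I$. On this event, levels $0,\dots,D$ hold their final contents from iteration $I$ onward. Moreover,
$$D\le\lfloor d_i/2\rfloor\le g_i\qquad\text{for all } i\ge I.$$
So every report from then on is viable and contains $\bar S_D$. With probability at least $1-\delta$, all these reports are viable and contain $C^*$.

Finally, $N\ge1$, because $H\ge1$ and $\ell_0\ge1$. Hence
$$I\le8Ht+80\ell_t/p+3L+12\le92N.$$
Since $m\le41/\gamma$, the first $I$ iterations use at most $3mI\le12000N/\gamma$ rounds. ∎

### B.4 Lower bound: proof of Theorem 3

**The instances.** Identify $\mathcal H$ with $[H]$, and call its elements *positions*. The actions are the sets $x\subseteq[H]$ with $|x|\le K$, and $x$ satisfies $c$ when $c\in x$. The generator $Q_C$ returns $x=C$.

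An instance is a tuple $\theta=(\theta_1,\dots,\theta_K)$ of distinct positions, with $C^*=\{\theta_1,\dots,\theta_K\}$ and $U(x)=\mathbf 1\{x=C^*\}$. Thus $\mathrm{Region}(C^*)$ consists of the single action $C^*$, and a node is viable exactly when it is a subset of $C^*$.

Each round is independently *active* with probability $q_1$. Each active round is independently a *naming round* with probability $p$. The message for action $x$ consists of $x$, a bit $b$, and possibly a name:

- In an inactive round, $b=0$.
- In an active round, $b=1$ if $x\not\subseteq C^*$, and $b\sim\mathrm{Bernoulli}(r)$ otherwise. Here $r=q_0/q_1$.
- In a naming round, the name is the first $\theta_j$ outside $x$, if there is one.

The detector is $\mathrm{Viol}(f;C)=b\cdot\mathbf 1\{x\subseteq C\}$, and the extractor returns the name. Neither function depends on $\theta$. A spurious node has at most $K$ elements and is not contained in $C^*$, so it misses a true constraint. Assumptions 1 and 2 follow.

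We may assume that the learner uses exactly $T$ rounds. Let $a$ and $s$ be the numbers of active rounds and naming rounds, and let $\hat x$ be the output.

**Lemma 8 (Masked constraints).** Let $\theta$ be uniform, let $H\ge32K$, and let $t\ge0$ be an integer. With $k\sim\mathrm{Bin}(K,r^t)$ independent of $(a,s)$,
$$\Pr[\hat x\ne C^*]\ge\tfrac12\Pr\big[a\le(t+1)H/16,\ \ k\ge1,\ \ s\le k/8\big].$$

*Proof.* **Step 1: generating the bits.** Draw independent $\mathrm{Bernoulli}(r)$ coins $\xi_{j,\nu}$ for $0\le j\le K$ and $\nu\ge1$. Maintain a set $E\subseteq C^*$, initially empty and not shown to the learner.

Consider an active round with action $x$. If $x\subseteq E$, let $b$ be the next unused coin in row $0$. Otherwise *charge* the round to the position $i=\min(x\setminus E)$. Say this is the $\nu$-th charge to $i$.

- If $i\notin C^*$, or if $i=\theta_j$ and $\xi_{j,\nu}=1$, set $b=1$.
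- If $i=\theta_j$ and $\xi_{j,\nu}=0$, insert $i$ into $E$. Then *scan* the rest of $x\setminus E$ in increasing order, inserting elements of $C^*$ into $E$ and stopping at the first element outside $C^*$. Set $b=1$ exactly when such an element is found.

If $x\not\subseteq C^*$, this rule gives $b=1$. If $x\subseteq C^*$, then $b$ equals a coin that has not been read before. So the feedback has the prescribed law for every $\theta$.

**Step 2: conditioning.** Call an index $j\in[K]$ *masked* if $\xi_{j,1}=\dots=\xi_{j,t}=1$. The number $k$ of masked indices is $\mathrm{Bin}(K,r^t)$ and is independent of $(a,s)$.

Condition on the learner's random seed, the round types, all coins, and the values $\theta_j$ of the unmasked indices. Suppose that the event in the lemma holds. The only remaining randomness is a uniform injection of the masked indices into the remaining positions.

We replay the run and reveal this injection only through two kinds of query. A *position query* asks which index, if any, occupies a given position. An *index query* asks for a given $\theta_j$. Call a position *unknown* if it has been neither queried nor identified as some $\theta_j$. After any adaptive sequence of queries, the masked indices not yet located are uniformly injected into the unknown positions.

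**Step 3: position queries.** Consider one of the first $t$ charges to an unknown position. It gives $b=1$ and leaves $E$ unchanged, whether the position is outside $C^*$ or holds a masked index. No query is needed. It therefore suffices to query the following positions, when they are unknown:

- each position charged for the $(t+1)$-st time, of which there are at most $a/(t+1)\le H/16$;
- each scanned position, of which there are at most $K$, since each directly follows a different insertion into $E$.

At the end we also query the at most $K$ elements of $\hat x$. This makes at most $H/16+2K\le H/8$ position queries. At least $H-H/8-K\ge H/2$ positions are unknown at all times. Each position query thus locates a new masked index with conditional probability at most $2k/H$. In expectation, these queries locate at most $k/4$ masked indices.

**Step 4: index queries.** To produce a name, go through $j=1,2,\dots,K$ until $\theta_j\notin x$, making an index query whenever $\theta_j$ has not been located. Each such query returns an element of $x$ with conditional probability at most $K/(H/2)\le1/2$. A naming round therefore uses at most two index queries in expectation. In total, index queries locate at most $2s\le k/4$ masked indices in expectation.

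If $\hat x=C^*$, then all $k$ masked indices have been located by the end. The expected number located is at most $k/2$. By Markov's inequality, the conditional probability of success is at most $1/2$. ∎

**Proof of Theorem 3.** The learner's error under the uniform prior is at most $\delta$. Put
$$n=q_1T,\qquad t=\lfloor64n/H\rfloor,\qquad\mu=Kr^t.$$
Then $Ht\le64n$ and $(t+1)H/16\ge4n$. We apply Lemma 8 three times, using $1-u\ge e^{-2u}$ for $u\in[0,1/2]$.

*No active round.* Apply the lemma with $0$ in place of $t$, so that $k=K$. The event $a=0$ gives $\delta\ge\frac12e^{-2n}$. Since $L\ge2\log2$,
$$L\le4n. \tag{6}$$

*No naming round.* We have $\Pr[s=0]\ge e^{-2pn}$. Given $s=0$, the mean of $a$ is at most $n$, so $a\le4n$ with probability at least $3/4$. Also $\Pr[k\ge1]\ge1-e^{-\mu}\ge\frac12\min\{1,\mu\}$. The lemma yields
$$\min\{1,\mu\}\le6\delta e^{2pn}. \tag{7}$$

*Many masked indices.* Suppose that $\mu\ge\max\{16,64pn\}$. By the Markov and Chebyshev inequalities, each of the events $a>4n$, $s>4pn$ and $k<\mu/2$ has probability at most $1/4$. If none occurs, the event in the lemma holds. This gives $\delta\ge1/8$, a contradiction. Hence
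$$\mu<\max\{16,64pn\}. \tag{8}$$

Suppose first that $pn\ge1$. Then $\mu\le64pn$ by (8). By (7),
$$\log(\mu/\delta)\le\log\max\{1,\mu\}+\log6+2pn\le\mu+4pn.$$
So $\ell_t\le132pn$, and (6) gives $N\le4n+64n+132n=200n$.

Suppose instead that $pn<1$. Then (7) gives $\mu\le45\delta<1$, which forces $t\ge1$. Since $r\le1/2$, we have $Kr^{t+6}\le\frac{45}{64}\delta$. As $\frac{45}{64}\delta+\log\frac{45}{64}<0$, it follows that $\ell_{t+6}=0$. Hence
$$N\le L+H(t+6)\le4n+7Ht\le452n.$$

In both cases $T\ge N/(452q_1)$. Since $q_0\le q_1/2$ implies $q_1\le4\gamma$, the theorem follows. ∎

**Remark (Optimality in the earlier model).** Let $\varepsilon<1$ and $c_{\rm fal}\varepsilon^\beta<1/2$. Take $q_0=0$, multiply $U$ by a number $\Delta$ slightly above $\varepsilon$, and set $q_1=c_{\rm fal}\Delta^\beta$. The instances above then satisfy all six conditions listed in Appendix B.1. Letting $\Delta\downarrow\varepsilon$ shows that Corollary 4(1), with $\gamma=c_{\rm fal}\varepsilon^\beta$, is also the minimax rate under the assumptions of Li et al. (2026).

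### B.5 Explicit rates: proof of Corollary 4

Theorems 2 and 3 give $\Theta(N/\gamma)$. It remains to evaluate (2).

**Item 1.** For $r=0$, we have $\ell_0=K+\log K+L\asymp K+L$, and $\ell_t=0$ for $t\ge1$. So $N=L+\min\{H,\ell_0/p\}$.

**Item 2.** For $p=0$, the minimum is attained at the first $t$ with $\ell_t=0$. This requires $Kr^t<\delta$, and hence $t\ge1$. It holds once $Kr^t\le\delta/2$. Thus $t\asymp1+\log(K/\delta)/\log(1/r)$.

**Item 3.** The case $p=0$ follows from item 2. For $p>0$, put $y=K/(pH)$.

For the upper bound, if $pH<1$, the choice of $t$ in item 2 gives $N=O(H\log(1+K))$. If $pH\ge1$, use $\ell_t\le(1+1/\delta)Kr^t$ and take the least $t\ge0$ with $yr^t\le1$. This gives $N=O(H\log(1+y))$.

For the lower bound, consider any $t$. If $Kr^t<1$, then $Ht=\Omega(H\log(1+K))$. Otherwise $\ell_t\ge Kr^t$, so
$$Ht+\ell_t/p\ge H(t+yr^t)=\Omega(H\log(1+y)),$$
because $\log(1+y)\le t\log(1/r)+yr^t$.

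Thus $N\asymp H\log(1+\min\{K,y\})$, and $\min\{K,y\}\asymp K/(1+pH)$. ∎

### B.6 Weak identification: proof of Theorem 5

**Part 1.** Put $n=\lceil10K/(p\delta)\rceil$ and $D=2n$. Run $I=4D+2\lceil\log_2(2/\delta)\rceil$ iterations. Draw $j$ uniformly from $[n]$ and output the leaf $M(S_{2j-1})$. If the stack is too short, output any node.

A leaf that does not contain $C^*$ is spurious by (F3), and it satisfies (1) by Assumption 3. The proof of (5) therefore shows the following: whenever $C^*\not\subseteq M(\bar S_{2j-1})$, level $2j$ of the limit path adds a true constraint with conditional probability at least $p/5$. There are at most $K$ such additions, so
$$\sum_{j=1}^n\Pr\big[C^*\not\subseteq M(\bar S_{2j-1})\big]\le\frac{5K}{p}\le\frac{n\delta}{2}.$$
By Lemma 6(a), levels $0,\dots,D$ hold their final contents after $I$ iterations, except with probability $\delta/2$. The output thus contains $C^*$ with probability at least $1-\delta$. The number of rounds is at most $3mI=O(K/(p\gamma\delta))$.

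**Part 2.** Put $T=\lfloor K/(128pq_1\delta)\rfloor$ and $n=\lceil K/(2\delta)\rceil\ge16K$. Let $Y$ be an ordered set of size $8(T+1)2^T$.

*The class.* The actions are the pairs $(y,R)$ with $y\in R\subseteq Y$. For every $B\subseteq Y$ there is a constraint $c_B$, satisfied when $y\in B$. For a feasible $C$, let $R_C$ be the set of points of $Y$ that lie in every $B$ with $c_B\in C$. The generator $Q_C$ returns $(\min R_C,R_C)$. The leaves are the sets $M_y=\{c_B:y\in B\}$, and $R_{M_y}=\{y\}$.

*The prior.* Draw a uniform point $\theta\in Y$. Independently, give each $y\in Y$ an independent uniform color $\chi(y)\in[n]$. Then draw a uniform $K$-subset $J$ of $[n]\setminus\{\chi(\theta)\}$. Write $e_j=c_{Y\setminus\chi^{-1}(j)}$ for the constraint that forbids color $j$. Set
$$C^*=\{e_j:j\in J\},\qquad U(y,R)=\mathbf 1\{y=\theta\}.$$
Every optimal action satisfies $C^*$, and a node $C$ is viable exactly when $\theta\in R_C$.

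*The feedback.* Active rounds and naming rounds are drawn as in Appendix B.4. For the action $(y,R)$, the message contains an alarm bit, which is $1$ exactly when the round is active and $\theta\notin R$. In a naming round the message also gives the color $\chi(y)$ and the name $e_{\chi(y)}$, which reveals the whole color class of $y$.

Assumption 1 holds with no false alarms. A leaf $M_y$ misses a true constraint exactly when $\chi(y)\in J$, and in that case $e_{\chi(y)}\in C^*\setminus M_y$. So Assumption 3 holds.

*The error probability.* Let $\hat y$ be the first coordinate of the output action. Given $(\theta,\chi)$, the feedback does not depend on $J$. Hence
$$\Pr[\text{output}\notin\mathrm{Region}(C^*)]=\frac{K}{n-1}\,\Pr[\chi(\hat y)\ne\chi(\theta)]. \tag{9}$$

In $T$ rounds, the number $s$ of naming rounds has mean at most $n/64$. So $\Pr[s>n/8]\le1/8$. Fix the learner's seed and the round types, with $s\le n/8$. Let $y_1,\dots,y_s$ be the points played in naming rounds, and put $y_{s+1}=\hat y$.

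First fix $\chi$. The run is then determined by its $T$ alarm bits. All the $y_i$ therefore lie in a set of at most $(T+1)2^T$ points that does not depend on $\theta$. So some $y_i$ equals $\theta$ with probability at most $1/8$.

Now fix $\theta$ instead. The run then depends on $\chi$ only through the revealed color classes. Given these classes, the other points have independent uniform colors among the unrevealed colors, of which there are at least $n-s$. For each $i$, consider the event that $y_i\ne\theta$ and that $i$ is the first index with $\chi(y_i)=\chi(\theta)$. On this event the class of $\theta$ is unrevealed when $y_i$ is chosen, so the event has probability at most $1/(n-s)$. The sum over $i$ is at most $(s+1)/(n-s)\le1/4$, since $n\ge16$.

Altogether,
$$\Pr[\chi(\hat y)=\chi(\theta)]\le\tfrac18+\tfrac18+\tfrac14=\tfrac12.$$
By (9), the error probability under the prior is at least $K/(2(n-1))>\delta$. Hence every learner with at most $T$ rounds fails with probability greater than $\delta$ on some instance. ∎
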